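\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\shell}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HWN}{\mathrm{HWN}}

\begin{document}

\title{Sharp Consistency Thresholds for Hyperbolic Wrapped Normal Profile Likelihood under Symmetric Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the profile maximum likelihood estimator of the anisotropic wrapped normal model on $\Hh^d$, $d\ge2$, recovers the center of a symmetric distribution that is not wrapped normal. The estimator is defined on a covariance shell, which confines the fitted eigenvalues to an interval $[\lambda_-,\lambda_+]$. We prove that it is consistent for every centrally symmetric law with a finite second moment if and only if $\lambda_+-\lambda_-\le1/(d-1)$. Every wider shell fails for some mixture of two wrapped normals with the same center. If the true tangent covariance is assumed to lie inside the shell, the necessary and sufficient condition becomes $\lambda_+-\lambda_-\le d/(d-1)-\lambda_+/\sinh^2\sqrt{\lambda_+}$. The proofs rest on a lower bound for the population criterion that is optimal at every distance from the center. For rotationally symmetric laws with fixed coordinate variance in large dimension, we also find an asymptotically sharp condition under which arbitrarily wide shells are safe. For Student tangent laws, the transition occurs at $(1+o(1))\,d/\log d$ degrees of freedom. An explicit example in dimension ten shows inconsistency for a concentric mixture of two isotropic members of the model.
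\end{abstract}

\section{Introduction}

The hyperbolic wrapped normal (HWN) distribution of \citet{nagano} is the image of a tangent Gaussian vector under the exponential map, and it is a common substitute for the normal distribution on hyperbolic space $\Hh^d$. \citet{you} developed likelihood inference for its anisotropic form. His estimator profiles out the covariance over a shell
\[
\shell=\{\Sigma:\lambda_-I\preceq\Sigma\preceq\lambda_+I\},\qquad 0<\lambda_-<\lambda_+,
\]
and then maximizes over the location. When the model is correct and the covariance is interior to $\shell$, the estimator is strongly consistent, and the width of the shell has no effect on its limit theory.

That work leaves open what happens under heavy tails or mixtures. Euclidean experience suggests a reassuring answer. There the Gaussian likelihood yields the sample mean for every shell, so normality plays no part in consistency. The geometry seems equally favorable, since squared distance on $\Hh^d$ is strongly convex and the center of a symmetric law with a finite second moment is its unique Fr\'echet mean. One would therefore expect the consistency theorem to remain true when normality is weakened to symmetry.

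This paper shows that it remains true for narrow shells and for no others. From a point away from the center, a distribution can look thinner in the $d-1$ transverse directions. The likelihood rewards this contraction, and a wide shell allows the reward to exceed the cost of moving. We establish the following results, all for $d\ge2$ and laws with a finite second moment.

\begin{enumerate}
\item We compute, at every distance from the center, the infimum of the excess population criterion over all symmetric laws (Theorem~\ref{thm:envelope}).
\item We prove that the estimator is consistent for all symmetric laws exactly when
\begin{equation}\label{eq:first}
\lambda_+-\lambda_-\le\frac1{d-1}.
\end{equation}
Otherwise a mixture of two concentric wrapped normals produces an asymptotic error arbitrarily close to an explicit positive value (Theorem~\ref{thm:all}).
\item If the tangent covariance is required to be interior to the shell, as in \citet{you}, the exact condition is
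\begin{equation}\label{eq:second}
\lambda_+-\lambda_-\le\frac d{d-1}-\frac{\lambda_+}{\sinh^2\sqrt{\lambda_+}}
\end{equation}
(Theorem~\ref{thm:inside}). No shell of width $2$ or more satisfies it, in any dimension.
\item Among rotationally symmetric laws with a fixed coordinate variance, we locate the boundary between those that tolerate arbitrarily wide shells and those that do not, with the sharp constant as $d\to\infty$ (Theorem~\ref{thm:iso}). A Student law needs about $d/\log d$ degrees of freedom (Corollary~\ref{cor:student}).
\item For the shell used in the simulations of \citet{you}, with $d=10$, we exhibit two isotropic laws in the model whose concentric mixture makes the estimator inconsistent (Proposition~\ref{prop:example}).
\end{enumerate}

\paragraph{Related literature.}
The closest result is the consistency theorem of \citet[Theorem~4.4]{you}, which assumes a correct model. Convergence of a misspecified likelihood estimator to the optimizer of a population criterion is classical \citep{huber,white}, as is the consistency of Gaussian pseudo-likelihood for a Euclidean mean \citep{gmt}. \citet{fd} showed that nonconvex location M-estimators can be inconsistent under symmetric multimodal densities. Our concentric mixtures, which go back to the contaminated normal of \citet{tukey}, are unimodal, and the failure is caused by curvature. Wrapped distributions and their estimation are studied by \citet{chevallier}, \citet{galaz} and \citet{surrel}, and their high-dimensional metric geometry by \citet{yokota}. We know of no earlier consistency criterion or counterexample for the anisotropic HWN likelihood under misspecification.

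\medskip
Section~\ref{sec:model} defines the estimator and its population criterion, and Section~\ref{sec:prelim} gives two comparison inequalities. Section~\ref{sec:threshold} contains the exact thresholds. Section~\ref{sec:iso} treats rotationally symmetric laws, and Section~\ref{sec:example} presents the numerical example. All proofs are in the Appendix.

\section{The wrapped normal likelihood under misspecification}\label{sec:model}

\subsection{The working model and the shell-constrained estimator}

Throughout, $d\ge2$ and $\Hh^d=\{(c,y)\in\R\times\R^d:c^2-\|y\|^2=1,\ c>0\}$ has curvature $-1$, distance $\rho$ and origin $o=(1,0)$. Let $\T_\mu(x)\in\R^d$ be the Riemannian logarithm of $x$ at $\mu$, parallel transported to $o$. Then $\|\T_\mu(x)\|=\rho(\mu,x)$, and $X\sim\HWN_d(\mu,\Sigma)$ means that $\T_\mu(X)\sim N_d(0,\Sigma)$. Up to a constant, the negative log-density is
\[
\tfrac12\log\det\Sigma+\tfrac12\T_\mu(x)^\top\Sigma^{-1}\T_\mu(x)+(d-1)\varphi(\rho(\mu,x)),
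\qquad \varphi(r):=\log\frac{\sinh r}{r}.
\]
We regard $\varphi$ as a smooth even function on $\R$. It is nonnegative and $1$-Lipschitz.

For a law $P$ with $\E_P\,\rho(o,X)^2<\infty$, put $S_P(\mu):=\E_P[\T_\mu(X)\T_\mu(X)^\top]$. By the spectral clipping formula of \citet[Proposition~7.1]{you}, for every $S\succeq0$,
\[
\min_{\Sigma\in\shell}\bigl\{\log\det\Sigma+\tr(S\Sigma^{-1})\bigr\}=\tr f(S),
\qquad f(s):=\min_{\lambda_-\le\sigma\le\lambda_+}\Bigl(\log\sigma+\frac s\sigma\Bigr).
\]
The function $f$ is increasing, and $f(s)\ge1+\log s$ with equality on $[\lambda_-,\lambda_+]$. The profiled criterion is
\begin{equation}\label{eq:Q}
Q_P(\mu):=\tfrac12\tr f\bigl(S_P(\mu)\bigr)+(d-1)\,\E_P\,\varphi(\rho(\mu,X)).
\end{equation}
Given i.i.d.\ observations from $P$ with empirical law $P_n$, the profile MLE $\hat\mu_n$ is any measurable global minimizer of $Q_{P_n}$.

\subsection{Symmetric laws and the limit of the estimator}

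\begin{definition}[Symmetric laws]
Fix $\mu_0\in\Hh^d$. The class $\Pc$ consists of the laws $P$ under which $Z=\T_{\mu_0}(X)$ has a finite second moment and the same distribution as $-Z$. The tangent covariance is $\Sigma_P:=S_P(\mu_0)$. A law in $\Pc$ is rotationally symmetric if the distribution of $Z$ is orthogonally invariant.
\end{definition}

We call the estimator \emph{consistent at $P$} if $\hat\mu_n\to\mu_0$ almost surely, and \emph{inconsistent at $P$} if $\liminf_n\rho(\hat\mu_n,\mu_0)>0$ almost surely. In both cases the statement must hold for every choice of minimizers. A standard argument reduces these properties to the shape of $Q_P$.

\begin{lemma}[Limit set]\label{lem:limit}
For $P\in\Pc$, the minimizers of $Q_P$ form a nonempty compact set, and the distance from $\hat\mu_n$ to this set tends to zero almost surely. Hence the estimator is consistent at $P$ if $Q_P(\mu)>Q_P(\mu_0)$ for all $\mu\ne\mu_0$, and inconsistent at $P$ if $Q_P(\mu)<Q_P(\mu_0)$ for some $\mu$.
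\end{lemma}

\section{Analytic preliminaries}\label{sec:prelim}

We bound the two terms of \eqref{eq:Q} separately. Both bounds use properties of the Jacobian as a function of $c=\cosh r$. Define, by continuity at the endpoints,
\[
W(\cosh r):=\frac{\sinh r}r,\qquad G:=\log W,\qquad
\psi(s):=\varphi''(\sqrt s)=\frac1s-\frac1{\sinh^2\sqrt s}.
\]

\begin{lemma}[The Jacobian function]\label{lem:jac}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $W$ is increasing and concave on $[1,\infty)$.
\item There is a probability measure $\eta$ on $[1,\infty)$ with $G'(c)=\int(c+\xi)^{-1}\,d\eta(\xi)$. In particular, $G$ is concave and $\gamma(c):=cG'(c)$ increases from $1/3$ to $1$.
\item $\psi$ is positive, decreasing and convex on $[0,\infty)$, and $\psi(0)=1/3$.
\end{enumerate}
\end{lemma}

The first comparison limits how much thinner a symmetric law can look from a point other than its center.

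\begin{proposition}[Scatter comparison]\label{prop:scatter}
Let $P\in\Pc$ and $t=\rho(\mu,\mu_0)$, and let $s_1(\mu)\ge\dots\ge s_d(\mu)$ be the eigenvalues of $S_P(\mu)$. Then
\[
s_j(\mu)\ge s_j(\mu_0)\sech^2t\quad(1\le j\le d),
\qquad
\tr S_P(\mu)\ge\tr\Sigma_P+t^2 .
\]
\end{proposition}

Because the trace cannot decrease, at most $d-1$ eigenvalues can contract. This is the origin of the factor $d-1$ in \eqref{eq:first}. The second comparison shows that the Jacobian term always favors the center.

\begin{proposition}[Jacobian comparison]\label{prop:jac}
Let $P\in\Pc$ and $t=\rho(\mu,\mu_0)$, and let $\|\Sigma_P\|$ be the largest eigenvalue of $\Sigma_P$. Then
\[
\E_P\,\varphi(\rho(\mu,X))-\E_P\,\varphi(\rho(\mu_0,X))\ge\psi(\|\Sigma_P\|)\log\cosh t .
\]
\end{proposition}

\section{Exact thresholds for consistency}\label{sec:threshold}

\subsection{The optimal lower bound}

We now combine the two comparisons. Set
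\[
\beta:=1-\frac{\lambda_-}{\lambda_+},\qquad
\Gamma(t):=\frac{t^2}{2\lambda_+}+\frac{d-1}2\log\bigl(1-\beta\tanh^2t\bigr).
\]
A \emph{concentric mixture} is a law $(1-\varepsilon)\HWN_d(\mu_0,\Sigma_1)+\varepsilon\HWN_d(\mu_0,\Sigma_2)$ with arbitrary positive definite $\Sigma_1,\Sigma_2$. It belongs to $\Pc$, and its density is smooth and strictly decreasing along every geodesic ray from $\mu_0$.

\begin{theorem}[Lower envelope of the population criterion]\label{thm:envelope}
Let $t=\rho(\mu,\mu_0)$. For every $P\in\Pc$,
\begin{equation}\label{eq:lower}
Q_P(\mu)-Q_P(\mu_0)\ge\Gamma(t)+(d-1)\,\psi(\|\Sigma_P\|)\log\cosh t .
\end{equation}
Moreover,
\[
\inf_{P\in\Pc}\bigl\{Q_P(\mu)-Q_P(\mu_0)\bigr\}=\Gamma(t),
\]
and the infimum is approached by concentric mixtures with $\varepsilon\to0$.
\end{theorem}

\subsection{All symmetric laws}

The sign of $\Gamma$ decides whether the center can be displaced, and the minimizer of $\Gamma$ gives a displacement that can be approached.

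\begin{theorem}[Threshold for symmetric laws]\label{thm:all}
The profile MLE is consistent at every $P\in\Pc$ if and only if \eqref{eq:first} holds. If \eqref{eq:first} fails, let $t_*>0$ be the unique solution of
\begin{equation}\label{eq:tstar}
t\coth t\,\Bigl(1+\frac{\lambda_-}{\lambda_+}\sinh^2t\Bigr)=(d-1)(\lambda_+-\lambda_-).
\end{equation}
Then for every $\delta>0$ there is a concentric mixture with $\varepsilon<\delta$ under which
\[
\limsup_{n\to\infty}\,\bigl|\rho(\hat\mu_n,\mu_0)-t_*\bigr|\le\delta\qquad\text{almost surely}.
\]
\end{theorem}

After rescaling to curvature $-K$, condition \eqref{eq:first} reads $(d-1)K(\lambda_+-\lambda_-)\le1$. Thus the width of the shell times the magnitude of the Ricci curvature must be at most one. The restriction disappears in the Euclidean limit.

\subsection{Laws with covariance inside the shell}

The extremal mixtures above have one eigenvalue much larger than $\lambda_+$. One might suspect that the failure comes from a shell that misses the true covariance. The next result shows that excluding this possibility enlarges the permissible width by less than one.

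\begin{theorem}[Threshold under an interior covariance]\label{thm:inside}
If \eqref{eq:second} holds, the profile MLE is consistent at every $P\in\Pc$ with $\Sigma_P\preceq\lambda_+I$. If \eqref{eq:second} fails, it is inconsistent at some $P\in\Pc$ with $\Sigma_P\in\mathrm{int}(\shell)$ whose tangent law is a mixture of three nondegenerate Gaussians.
\end{theorem}

Removing the shell does not repair such an example. The unconstrained criterion uses $1+\log s$ in place of $f(s)$, so it never exceeds $Q_{P_n}$. When $\Sigma_P\in\mathrm{int}(\shell)$, the two criteria almost surely agree on a fixed neighborhood of $\mu_0$ for all large $n$. Unconstrained global minimizers therefore also stay away from $\mu_0$.

\section{Rotationally symmetric laws and wide shells}\label{sec:iso}

So far we have fixed the shell and varied the law. We now ask which rotationally symmetric laws allow the shell to be taken as wide as one likes. The answer depends on the dispersion of the radius $r=\rho(\mu_0,X)$. For a positive random variable $Y$, let $\D(Y):=\log\E Y-\E\log Y\ge0$, and define
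\[
\Delta(P):=\D\bigl(r^2\coth^2r\bigr).
\]
This is finite for every $P\in\Pc$. Consistency below still refers to $n\to\infty$ with $d$ fixed.

\begin{theorem}[Threshold for radial dispersion]\label{thm:iso}
Fix $\lambda>0$ and $\delta\in(0,1)$. There are $d_0$ and $C_0$, depending only on $\lambda$ and $\delta$, such that the following holds for every $d\ge d_0$ and every rotationally symmetric $P$ with $\Sigma_P=\lambda I$.
\begin{enumerate}[label=(\alph*)]
\item If $\Delta(P)\le(1-\delta)(\log d)/d$, the profile MLE is consistent at $P$ for every shell containing $\lambda I$.
\item If $\Delta(P)\ge(1+\delta)(\log d)/d$, it is inconsistent at $P$ for every shell with $\lambda_-\le e^{-C_0\sqrt d}$ and $\lambda_+\ge C_0d$.
\end{enumerate}
\end{theorem}

For Student laws the dispersion is approximately the reciprocal of the degrees of freedom.

\begin{corollary}[Student tangent laws]\label{cor:student}
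Fix $\lambda>0$ and $\delta\in(0,1)$, and let $d$ be sufficiently large in terms of $\lambda$ and $\delta$. Suppose that $\T_{\mu_0}(X)$ is centered multivariate Student with $\nu\ge3$ degrees of freedom and covariance $\lambda I$. If $\nu\ge(1+\delta)\,d/\log d$, the profile MLE is consistent for every shell containing $\lambda I$. If $\nu\le(1-\delta)\,d/\log d$, it is inconsistent whenever $\lambda_-$ is sufficiently small and $\lambda_+$ is sufficiently large.
\end{corollary}

In particular, no fixed number of finite moments makes wide shells safe in all dimensions, even under rotational symmetry.

\section{Numerical example}\label{sec:example}

The simulations of \citet{you} use the shell $0.03I\preceq\Sigma\preceq20I$ in dimensions $2$, $5$ and $10$. This shell violates \eqref{eq:second}, and the solution of \eqref{eq:tstar} exceeds $4.5$ in all three dimensions. In dimension $10$ it already fails for an ordinary scale mixture.

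\begin{proposition}[A mixture of two laws in the model]\label{prop:example}
Let $d=10$, $\lambda_-=0.03$, $\lambda_+=20$ and
\[
P=0.9\,\HWN_{10}(\mu_0,0.04I)+0.1\,\HWN_{10}(\mu_0,10I).
\]
Then $Q_P(\mu)<Q_P(\mu_0)-0.3$ whenever $\rho(\mu,\mu_0)=3$. Consequently the profile MLE is inconsistent at $P$.
\end{proposition}

Both component covariances, and the overall covariance $1.036I$, are interior to the shell. The estimator is consistent under each component separately. Under the mixture, the set of minimizers of $Q_P$ is a union of spheres of positive radius about $\mu_0$. The proof uses explicit inequalities and no simulation.

\section{Conclusion}

Under a correct model, the covariance shell has no asymptotic effect. Under symmetric misspecification with finite variance, its width decides whether the profile likelihood is guaranteed to find the center, and \eqref{eq:first} and \eqref{eq:second} are the exact limits.

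By contrast, the trace inequality in Proposition~\ref{prop:scatter} shows that $\mu_0$ is the unique Fr\'echet mean of every $P\in\Pc$, so the sample Fr\'echet mean is consistent throughout $\Pc$ \citep{bp}. \citet{you} uses that mean to initialize the optimization. In our examples, a successful global search replaces a consistent starting value by an inconsistent estimate.

We have not treated local optimizers, laws with infinite variance, or rates of convergence below the threshold. It would also be interesting to know whether the Ricci curvature determines the threshold on other symmetric spaces of nonpositive curvature.

\appendix
\section{Proofs}

\noindent\textbf{Coordinates.} The criterion depends only on distances and on the eigenvalues of the tangent scatter, so after an isometry we may take $\mu_0=o$. Fix a unit vector $v\in\R^d$, let $\mu_s=(\cosh s,v\sinh s)$ for $s\in\R$, and take $\mu=\mu_t$ with $t>0$. For $x=(c,y)$ write
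\[
c=\cosh r,\qquad y=y_1v+y_\perp\ \ (y_\perp\perp v),\qquad y_1=U\sinh r,\qquad k=y_1/c=U\tanh r,\qquad\tau=\tanh t,
\]
where $|U|\le1$. Then $Z=\T_o(x)=y/W(c)$ and $Z^\top v=rU$. With $r_s=\rho(\mu_s,x)$ and $c_s=\cosh r_s$, the Lorentz formulas give
\begin{equation}\label{eq:coords}
c_s=c\cosh s-y_1\sinh s,\qquad
\T_{\mu_t}(x)=\frac{(y_1\cosh t-c\sinh t)\,v+y_\perp}{W(c_t)} .
\end{equation}
The reflected point $x^-=(c,-y)$ is at distance $r_{-t}$ from $\mu_t$, and $c_{\pm t}=c(1\mp\tau k)\cosh t$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:limit}}. The functions $\T_\mu(x)\T_\mu(x)^\top$ and $\varphi(\rho(\mu,x))$ are continuous in $\mu$. For $\mu$ in a compact set they are bounded by a multiple of $1+\rho(o,x)^2$, which is integrable. By the uniform strong law for continuous dominated families \citep[Theorem~2]{jennrich} and continuity of $f$, almost surely $Q_{P_n}$ converges to the continuous function $Q_P$ uniformly on compact sets. Since $f(s)\ge\log\lambda_-+s/\lambda_+$ and $\varphi\ge0$,
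\[
Q_{P_n}(\mu)\ge\frac d2\log\lambda_-+\frac1{2\lambda_+}\Bigl(\rho(o,\mu)-\E_{P_n}\rho(o,X)\Bigr)_+^2,
\]
and likewise for $P$. Thus $Q_P$ has a nonempty compact set of minimizers and $(\hat\mu_n)$ is almost surely bounded. By uniform convergence, each of its limit points minimizes $Q_P$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:jac}}. (a) The partial fraction expansion of $\coth$ gives
\[
W'(\cosh r)=\frac{\coth r-1/r}{r}=\sum_{j\ge1}\frac2{r^2+\pi^2j^2},
\]
which is positive and decreasing, and equals $1/3$ at $r=0$.

(b) Let $c=\cosh r>1$, and integrate $1/\{z(c-\cosh z)\}$ around the strip $|\mathrm{Im}\,z|\le\pi$. On its edges $\cosh(\theta\pm i\pi)=-\cosh\theta$. The residues are $1/(c-1)$ at $0$ and $-1/(r\sinh r)$ at each of $\pm r$. Hence
\[
\int_{-\infty}^\infty\frac{d\theta}{(\pi^2+\theta^2)(c+\cosh\theta)}=\frac1{c-1}-\frac2{r\sinh r},
\]
and therefore
\[
G'(c)=\frac c{c^2-1}-\frac1{r\sinh r}=\frac1{2(c+1)}+\int_0^\infty\frac{d\theta}{(\pi^2+\theta^2)(c+\cosh\theta)} .
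\]
This is the claimed representation, because $\int_0^\infty(\pi^2+\theta^2)^{-1}d\theta=1/2$. It extends to $c=1$ by continuity. The function $\gamma(c)=\int c/(c+\xi)\,d\eta$ increases to $1$, and $\gamma(1)=1/3$ by (a).

(c) Direct differentiation gives, with $z=2r$,
\begin{align*}
2r^6\sinh^4r\;\psi''(r^2)&=4\sinh^4r-r^3\sinh r\cosh r-r^4(2\sinh^2r+3)\\
&=\tfrac12(\cosh2z-4\cosh z+3)-\tfrac1{16}\bigl\{z^3\sinh z+z^4(\cosh z+2)\bigr\}.
\end{align*}
The Taylor coefficients of order below $6$ vanish. For even $j\ge6$, the coefficient of $z^j/j!$ is
\[
(2^{j-1}-2)-\tfrac1{16}\,j(j-1)(j-2)^2,
\]
which is zero for $j=6$ and $j=8$. When $j\ge8$ is replaced by $j+2$, the first term grows by a factor greater than $4$ and the second by a factor at most $(4/3)^4<4$. All later coefficients are therefore positive, and $\psi$ is convex. It is positive and tends to zero at infinity, so it is decreasing. Finally, $\psi(0)=\varphi''(0)=1/3$.

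\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:scatter}}. Let $T_+=\T_{\mu_t}(x)$, $T_-=\T_{\mu_t}(x^-)$ and $h=\tanh(t/2)$. Using \eqref{eq:coords} and $h\sinh t=\cosh t-1$, one checks that
\begin{equation}\label{eq:recover}
Z=\tfrac12(a_+T_+-a_-T_-),\qquad a_\pm:=\frac{W(c_{\pm t})}{W(c)}\,(1\pm kh).
\end{equation}
The concave function $W$ lies below its tangent at $c$. With $\gamma=\gamma(c)\in(0,1)$, this says that
\begin{equation}\label{eq:tangent}
\frac{W(c_{\pm t})}{W(c)}\le1-\gamma+\gamma\,(1\mp\tau k)\cosh t .
\end{equation}
So the positive pair $(a_+,a_-)$ is bounded by a convex combination of the pairs $(1\pm kh)$ and $(1\mp\tau k)(1\pm kh)\cosh t$. The first pair has mean square $1+k^2h^2\le\cosh^2t$. The second has mean square
\[
\bigl\{(1-k^2\tau h)^2+k^2(\tau-h)^2\bigr\}\cosh^2t\le\cosh^2t,
\]
because $(1-k^2\tau h)^2\le1-k^2\tau h$, and $h\le\tau\le2h$ implies $(\tau-h)^2\le\tau h$. By convexity, $(a_+^2+a_-^2)/2\le\cosh^2t$. The Cauchy--Schwarz inequality applied to \eqref{eq:recover} now gives
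\[
ZZ^\top\preceq\cosh^2t\cdot\tfrac12\bigl(T_+T_+^\top+T_-T_-^\top\bigr).
\]
Taking expectations and using symmetry, $\Sigma_P\preceq\cosh^2t\,S_P(\mu_t)$. The eigenvalue bounds follow from the min-max principle.

On a Hadamard manifold, $s\mapsto r_s^2$ has second derivative at least $2$. Hence $(r_t^2+r_{-t}^2)/2\ge r^2+t^2$, and taking expectations proves the trace bound.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:jac}}. Let $H(s)$ be the second derivative of $s\mapsto\varphi(r_s)=G(c_s)$. We have $c_s''=c_s$ and $c_s^2-(c_s')^2=q$, where $q:=c^2-y_1^2>0$. By Lemma~\ref{lem:jac}(b),
\[
H(s)=\int\frac{\xi c_s+q}{(c_s+\xi)^2}\,d\eta(\xi).
\]
Since $c_sc_{-s}=c^2+q\sinh^2s\ge c^2$ and $c_s+c_{-s}=2c\cosh s$,
\[
(\xi c_s+q)(\xi c_{-s}+q)\ge(\xi c+q)^2,\qquad(c_s+\xi)(c_{-s}+\xi)\le(c+\xi)^2\cosh^2s .
\]
The arithmetic-geometric mean inequality under the integral gives $\{H(s)+H(-s)\}/2\ge H(0)\sech^2s$. Integrating twice,
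\[
\tfrac12\{\varphi(r_t)+\varphi(r_{-t})\}-\varphi(r)\ge H(0)\log\cosh t .
\]
By the formula for the Hessian of a radial function, $H(0)=U^2\varphi''(r)+(1-U^2)\varphi'(r)\coth r$. Here $\varphi'(r)\coth r=\gamma(c)\ge\psi(0)$, so convexity of $\psi$ yields
\[
H(0)\ge U^2\psi(r^2)+(1-U^2)\psi(0)\ge\psi(r^2U^2).
\]
Jensen's inequality gives $\E H(0)\ge\psi(v^\top\Sigma_Pv)\ge\psi(\|\Sigma_P\|)$. The claim follows because $r_t$ and $r_{-t}$ have the same law.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:envelope}}. The case $t=0$ is trivial, so let $t>0$.

\smallskip
\noindent\emph{Step 1: a scalar inequality.} Put $a=1/\lambda_+$, $b=1/\lambda_-$ and
\[
g(s):=f(s)-as=\min_{a\le\alpha\le b}\{(\alpha-a)s-\log\alpha\}.
\]
This function is continuous, nondecreasing, and constant on $[\lambda_+,\infty)$. We claim that
\begin{equation}\label{eq:g}
g(s\sech^2t)-g(s)\ge\log(1-\beta\tanh^2t),\qquad s\ge0 .
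\end{equation}
Let $\alpha$ attain the minimum for $s\sech^2t$, and set $\alpha'=a+(\alpha-a)\sech^2t\in[a,b]$. Then $g(s\sech^2t)=(\alpha'-a)s-\log\alpha\ge g(s)+\log(\alpha'/\alpha)$. Also $\alpha'/\alpha=1-(1-a/\alpha)\tanh^2t\ge1-\beta\tanh^2t$, which proves \eqref{eq:g}. Equality holds at
\[
\sigma_t:=\frac{\lambda_-}{1-\beta\tanh^2t}\in(\lambda_-,\lambda_+).
\]
Indeed $\sigma_t\sech^2t\le\lambda_-$, so $\alpha=b$, and then $\alpha'=1/\sigma_t$ attains the minimum for $\sigma_t$.

\smallskip
\noindent\emph{Step 2: the lower bound.} We have $\tr f(S)=\tr S/\lambda_++\tr g(S)$. By Proposition~\ref{prop:scatter} the trace increases by at least $t^2$ from $o$ to $\mu_t$. In particular $s_j(\mu_t)\ge s_j(o)$ for at least one $j$, and for that index $g$ does not decrease. For each of the other $d-1$ indices, Proposition~\ref{prop:scatter} and \eqref{eq:g} bound the change in $g$ below by $\log(1-\beta\tanh^2t)$. The first term of \eqref{eq:Q} therefore changes by at least $\Gamma(t)$. Adding Proposition~\ref{prop:jac} proves \eqref{eq:lower}.

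\smallskip
\noindent\emph{Step 3: the construction.} Let $A$ be a symmetric real variable with $\lambda_+\le\E A^2<\infty$, and let $N$ be standard normal on $v^\perp$. Define $P_\varepsilon$ by
\[
Z=\begin{cases}Av&\text{with probability }1-\varepsilon,\\[2pt]
\sqrt{\sigma_t/\varepsilon}\;N&\text{with probability }\varepsilon.\end{cases}
\]
Its covariance has eigenvalue $(1-\varepsilon)\E A^2$ along $v$ and $\sigma_t$ on $v^\perp$. By invariance under the orthogonal group of $v^\perp$, the matrix $S_{P_\varepsilon}(\mu_t)$ has an eigenvalue $s_\parallel$ along $v$ and a single eigenvalue $s_\perp$ on $v^\perp$.

Let $\varepsilon\to0$. Only the second component contributes to $s_\perp$. There $y_1=0$, and by \eqref{eq:coords} the transverse part of $\T_{\mu_t}(x)$ is $Z\,W(c)/W(c\cosh t)$. The ratio is at most $1$ and tends to $\sech t$ as $c\to\infty$. By dominated convergence, $s_\perp\to\sigma_t\sech^2t$. Along $v$,
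\[
g(s_\parallel)-g\bigl((1-\varepsilon)\E A^2\bigr)\le g(\lambda_+)-g\bigl((1-\varepsilon)\lambda_+\bigr)\to0 .
\]
Because $|r_t-r|\le t$, the second component contributes $O(\sqrt\varepsilon)$ to $\E(r_t^2-r^2)$ and $O(\varepsilon)$ to $\E\{\varphi(r_t)-\varphi(r)\}$. On the first component $r_t=|A-t|$, so $\E(r_t^2-r^2)\to t^2$. The equality case of \eqref{eq:g} now gives
\begin{equation}\label{eq:upper}
\limsup_{\varepsilon\to0}\{Q_{P_\varepsilon}(\mu_t)-Q_{P_\varepsilon}(o)\}
\le\Gamma(t)+(d-1)\,\E\Bigl[\frac{\varphi(A+t)+\varphi(A-t)}2-\varphi(A)\Bigr].
\end{equation}

\smallskip
\noindent\emph{Step 4: concentric mixtures.} Take $A\sim N(0,M^2)$. The bracket in \eqref{eq:upper} is bounded by $t$, and it tends to zero as $|A|\to\infty$ because $\varphi''$ does. Its expectation therefore vanishes as $M\to\infty$. Finally, add to $Z$ an independent $N_d(0,\omega I)$ vector. The resulting law is a concentric mixture, and by dominated convergence its criterion at $o$ and at $\mu_t$ tends to that of $P_\varepsilon$ as $\omega\to0$.

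\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:all}}. Differentiation gives
\[
\frac{\lambda_+\Gamma'(t)}t=1-\frac{(d-1)(\lambda_+-\lambda_-)}{t\coth t\,\{1+(\lambda_-/\lambda_+)\sinh^2t\}},
\]
and the denominator on the right increases strictly from $1$ to $\infty$. Under \eqref{eq:first}, $\Gamma(t)>0$ for all $t>0$. Consistency follows from Theorem~\ref{thm:envelope} and Lemma~\ref{lem:limit}.

Otherwise $\Gamma$ decreases strictly on $[0,t_*]$ and increases strictly afterwards. We may assume $\delta<t_*$. Theorem~\ref{thm:envelope} provides a concentric mixture $P$ with $\varepsilon<\delta$ and
\[
Q_P(\mu_{t_*})-Q_P(o)<\min\{\Gamma(t_*-\delta),\Gamma(t_*+\delta)\}.
\]
By \eqref{eq:lower}, every minimizer $\mu$ of $Q_P$ satisfies $|\rho(\mu,o)-t_*|<\delta$. Lemma~\ref{lem:limit} completes the proof.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:inside}}. Condition \eqref{eq:second} is equivalent to $(d-1)\{\beta-\psi(\lambda_+)\}\le1/\lambda_+$. Concavity of the logarithm gives $\log(1-\beta\tau^2)\ge\beta\log(1-\tau^2)=-2\beta\log\cosh t$. If \eqref{eq:second} holds and $\Sigma_P\preceq\lambda_+I$, then \eqref{eq:lower} yields
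\[
Q_P(\mu_t)-Q_P(o)\ge\frac1{\lambda_+}\Bigl(\frac{t^2}2-\log\cosh t\Bigr)>0,\qquad t>0,
\]
and the estimator is consistent.

If \eqref{eq:second} fails, take $A=\pm\sqrt{\lambda_+}$ with equal probabilities in \eqref{eq:upper}. As $t\to0$ the right side is
\[
\frac{t^2}2\Bigl[\frac1{\lambda_+}-(d-1)\{\beta-\psi(\lambda_+)\}\Bigr]+O(t^4),
\]
so it is negative for some $t>0$. For this $t$ and small $\varepsilon$ we have $Q_{P_\varepsilon}(\mu_t)<Q_{P_\varepsilon}(o)$, and the covariance eigenvalues $(1-\varepsilon)\lambda_+$ and $\sigma_t$ lie in $(\lambda_-,\lambda_+)$. Both properties persist when an independent $N_d(0,\omega I)$ vector with small $\omega$ is added to $Z$. The tangent law is then a mixture of three nondegenerate Gaussians, and Lemma~\ref{lem:limit} applies.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:iso}}. Constants $C$ depend only on $\lambda$ and $\delta$, and $d$ is large.

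\smallskip
\noindent\emph{Step 1: reduction to two eigenvalues.} By rotational symmetry, $U$ may be taken to be the first coordinate of a uniform unit vector independent of $r$. Thus $U$ is symmetric, $\E U^2=1/d$ and $\E[U^2/(1-U^2)]=1/(d-3)$. Since $|\tau k|\le|U|$,
\begin{equation}\label{eq:sign}
\frac12\sum_\pm\frac{1-U^2}{(1\pm\tau k)^2}\le\frac{1+U^2}{1-U^2}.
\end{equation}
Put $\kappa=r\coth r=c/W(c)$, $\kappa_t=r_t\coth r_t$, $m=\E\kappa^2$ and $R=\kappa^2/m$. We have $\max(1,r^2)\le\kappa^2\le r^2+1$, so $d\lambda\le m\le d\lambda+1$. Also
\begin{equation}\label{eq:Delta}
\Delta=\E[R-1-\log R],\qquad\E(1-R)_+^2\le2\Delta,\qquad\E(\sqrt R-1)^2\le\Delta,
\end{equation}
where both inequalities follow from pointwise comparisons with $R-1-\log R$.

Write $u=\log c$, $\ell=\log\cosh t$ and $F(u)=G(e^u)$. Lemma~\ref{lem:jac}(b) gives $F'=\gamma$ and $0\le F''\le1/4$. As $\log\kappa=u-F(u)$,
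\begin{equation}\label{eq:lip}
0\le\frac{d\kappa}{du}=\kappa(1-\gamma)=1-\frac{\kappa-1}{\sinh^2r}\le1 .
\end{equation}
Define
\[
V:=2\ell-2\{\varphi(r_t)-\varphi(r)\}=2\log\frac{\kappa_t}{\kappa(1-\tau k)},\qquad
Y:=\frac{r^2(1-U^2)}{(d-1)\lambda},
\]
so that $\E Y=1$. By \eqref{eq:coords}, the eigenvalues of $S_P(\mu_t)$ along $v$ and on $v^\perp$ are
\begin{equation}\label{eq:eig}
s_\parallel=\E[\kappa^2(k-\tau)^2e^V],\qquad s_\perp=\lambda\sech^2t\;\E[Ye^V].
\end{equation}
For every shell containing $\lambda I$, it follows that
\begin{equation}\label{eq:J}
2\{Q_P(\mu_t)-Q_P(o)\}\ge\log(s_\parallel/\lambda)+(d-1)J,\qquad J:=\log\E[Ye^V]-\E V,
\end{equation}
with equality if $s_\parallel$ and $s_\perp$ lie in $[\lambda_-,\lambda_+]$.

By \eqref{eq:tangent}, $e^{-V/2}\le1-\gamma\tau k$, and hence $e^V\ge1+2\gamma\tau k$. Terms odd in $U$ have mean zero and $\E[\kappa^2k^2]=\lambda$. Therefore
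\begin{equation}\label{eq:par}
s_\parallel\ge\E[\kappa^2(k^2+\tau^2-4\gamma\tau^2k^2)]\ge\lambda\{1+(d-4)\tau^2\}.
\end{equation}

\smallskip
\noindent\emph{Step 2: a lower bound for $J$ when $t\le1$.} Jensen's inequality with weight $Y$ gives $J\ge\E[(Y-1)V]$. Expanding $\varphi(r_t)=F(u+\ell+\log(1-\tau k))$ about $u+\ell$,
\[
V=2B(r)+2F'(u+\ell)\,\tau k+O(t^2U^2),\qquad B(r):=\ell-F(u+\ell)+F(u),
\]
with an absolute constant in the remainder. The middle term is odd in $U$, so it contributes nothing to $\E[(Y-1)V]$. The remainder contributes $O(t^2/d)$. Convexity of $F$ and \eqref{eq:lip} give $0\le B(r)\le\ell/\kappa$. Since $\E[Y\mid r]=r^2/(d\lambda)\ge R-1/m$,
\[
\E[(Y-1)B(r)]\ge-\ell\,\E\bigl[\{(1-R)_++1/m\}/\kappa\bigr].
\]
Now $1/\kappa=(1-\sqrt R)/\kappa+m^{-1/2}\le(1-R)_++m^{-1/2}$. By \eqref{eq:Delta}, the last expectation is at most $4\Delta+2/m$. Consequently,
\begin{equation}\label{eq:small}
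J\ge-Ct^2(\Delta+1/d),\qquad t\le1 .
\end{equation}

\smallskip
\noindent\emph{Step 3: a lower bound for $J$ at all distances.} Let
\[
\chi(r):=\E[\log(\kappa^2e^V)\mid r]=2\,\E[\log\kappa_t\mid r]-\E[\log(1-\tau^2U^2\tanh^2r)\mid r].
\]
This function is nondecreasing. For the second term that is clear. The first term is twice the mean of $x\mapsto\log(r_t\coth r_t)$ over the sphere of radius $r$ about $o$. That function is smooth and radial about $\mu_t$. It is subharmonic, because
\[
\sinh^{d-1}s\;\frac d{ds}\log(s\coth s)=\sinh^{d-2}s\,\Bigl(\frac{\sinh s}s-\frac1{\cosh s}\Bigr)
\]
is increasing. Its spherical means therefore increase with the radius.

We have $Ye^V\ge\tanh^2r\,(1-U^2)\kappa^2e^V/m$ and $\E\log(1-U^2)\ge-1/(d-3)$. Apply Jensen's inequality given $r$, then Chebyshev's association inequality for the increasing functions $\tanh^2r$ and $e^{\chi(r)}$, and then Jensen's inequality again. The result is
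\[
\E[Ye^V]\ge m^{-1}e^{-1/(d-3)}\,\E[\tanh^2r]\,e^{\E\chi(r)} .
\]
As $\E V=\E\chi(r)-\E\log\kappa^2$, we get $J\ge-\Delta-1/(d-3)+\log\E\tanh^2r$.

Suppose that $\Delta\le(\log d)/d$. Markov's inequality and \eqref{eq:Delta} give
\[
P(R\le d^{-1/2})\le\frac{\Delta}{\frac12\log d-1}\le\frac Cd .
\]
Outside this event $r^2\ge\lambda\sqrt d-1$. Hence $\E\sech^2r\le C/d$, and
\begin{equation}\label{eq:global}
J\ge-\Delta-C/d,\qquad t>0 .
\end{equation}

\smallskip
\noindent\emph{Step 4: proof of (a).} If $\tau^2\ge d^{-\delta/2}$, then by \eqref{eq:par} and \eqref{eq:global} the right side of \eqref{eq:J} is at least
\[
(1-\delta/2)\log d-(1-\delta)\log d-C>0 .
\]
If $0<\tau^2<d^{-\delta/2}$, then $t\le\min(1,2\tau)$, and concavity in $\tau^2$ gives $\log\{1+(d-4)\tau^2\}\ge d^{\delta/2}\tau^2$. By \eqref{eq:small}, the right side of \eqref{eq:J} is at least $\tau^2(d^{\delta/2}-C\log d)>0$. Lemma~\ref{lem:limit} gives consistency.

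\smallskip
\noindent\emph{Step 5: proof of (b).} Choose $L>2$ with $(1+\delta)(1-4/L^2)>1$, and take $t=L\sqrt m$. By Proposition~\ref{prop:scatter} and $r_t\le r+t$, both eigenvalues in \eqref{eq:eig} lie in $[\lambda\sech^2t,(1+L)^2m]$. For suitable $C_0$ this interval is contained in $[\lambda_-,\lambda_+]$. Then \eqref{eq:J} is an equality, and $\log(s_\parallel/\lambda)\le\log d+C$.

Let $\kappa_*=c\cosh t/W(c\cosh t)$ be the value of $\kappa_t$ at $U=0$. By \eqref{eq:lip}, $\kappa_*$ is a $1$-Lipschitz function of $r$, it satisfies $\kappa_*\ge t$, and
\[
\kappa_t\le\kappa_*+\{\log(1-\tau k)\}_+\le\kappa_*(1+|U|/t).
\]
Using \eqref{eq:sign}, $\E|U|\le d^{-1/2}$ and $t\ge\sqrt{d\lambda}$, we obtain
\[
\E[Ye^V]\le\frac{\E\kappa_*^2}{(d-1)\lambda}\,\E\Bigl[\Bigl(1+\frac{|U|}t\Bigr)^2\,\frac{1+U^2}{1-U^2}\Bigr]\le\Bigl(1+\frac Cd\Bigr)\frac{\E\kappa_*^2}m .
\]
Since $G$ is concave and $\E[c_t\mid r]=c\cosh t$,
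\begin{equation}\label{eq:jensen}
\E[\varphi(r_t)\mid r]\le G(c\cosh t),
\end{equation}
which says that $\E[V\mid r]\ge2\log(\kappa_*/\kappa)$. Together these bounds give $J\le\D(\kappa_*^2)-\Delta+C/d$.

Because $\kappa_*\ge t$, we have $\log\E\kappa_*^2\le2\log\E\kappa_*+\Var(\kappa_*)/t^2$ and, by Taylor's theorem, $2\,\E\log\kappa_*\ge2\log\E\kappa_*-\Var(\kappa_*)/t^2$. Moreover $|\kappa-r|\le1$, so \eqref{eq:Delta} gives
\[
\Var(\kappa_*)\le\Var(r)\le2\,\E(\kappa-\sqrt m)^2+2\le2m\Delta+2 .
\]
Thus $\D(\kappa_*^2)\le4\Delta/L^2+C/d$, and
\[
2\{Q_P(\mu_t)-Q_P(o)\}\le\log d+C-(d-1)(1-4/L^2)\Delta .
\]
By the choice of $L$ this is negative for large $d$. Lemma~\ref{lem:limit} gives inconsistency.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:student}}. Here $r^2=\lambda(\nu-2)\chi_d^2/\chi_\nu^2$ with independent chi-squared variables. With $\Psi$ the digamma function,
\[
\D(r^2)=\{\log(d/2)-\Psi(d/2)\}+\{\Psi(\nu/2)-\log(\nu/2-1)\}.
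\]
The first term lies in $[0,2/d]$. The classical bounds $\log(x+\frac12)<\Psi(x+1)<\log x+1/(2x)$ place the second between $1/(\nu-1)$ and $1/(\nu-2)$. From $r^2\le\kappa^2\le r^2+1$ we get $-\E r^{-2}\le\Delta-\D(r^2)\le1/(d\lambda)$, and $\E r^{-2}\le3/\{\lambda(d-2)\}$ for $\nu\ge3$. Therefore
\[
\frac1{\nu-1}-\frac Cd\le\Delta\le\frac1{\nu-2}+\frac Cd .
\]
Both assertions follow from Theorem~\ref{thm:iso} with $\delta/3$ in place of $\delta$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:example}}. Take $t=3$. The law is rotationally symmetric with $\lambda=1.036$, and its two components have $\E r^2=0.4$ and $\E r^2=100$. Formulas \eqref{eq:sign}, \eqref{eq:eig} and \eqref{eq:jensen} do not require $d$ to be large. First, by Minkowski's inequality,
\[
s_\parallel\le\E(r+3)^2\le0.9\,(3+\sqrt{0.4})^2+0.1\cdot13^2<29 .
\]
Second, $\kappa_t\le(r+t)\coth t$ and $\E[(1+U^2)/(1-U^2)]=9/7$. Bounding $(r+3)\tanh r$ by $4r$ on the first component and by $r+3$ on the second, we find
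\[
s_\perp\le\frac{\E[(r+3)^2\tanh^2r]}{7\sinh^23}\le\frac{0.9\cdot6.4+0.1\cdot169}{7\sinh^23}<0.0323 .
\]
Third, $\gamma\le1$ implies that $G(c\cosh t)$ is at most $\varphi(t)+\log\cosh r$ and also at most $\varphi(r)+\log\cosh t$. Use the former bound on the first component, with $\log\cosh r\le r^2/2$, and the latter on the second. By \eqref{eq:jensen},
\[
\E\{\varphi(r_t)-\varphi(r)\}\le0.9\,\{\varphi(3)+0.2\}+0.1\log\cosh3<1.5 .
\]
Since $f$ is increasing,
\begin{align*}
2\{Q_P(\mu_3)-Q_P(o)\}&\le\Bigl(\log20+\frac{29}{20}-1-\log1.036\Bigr)+9\log\frac{0.0323}{1.036}+18\cdot1.5\\
&<3.42-31.2+27<-0.6 .
\end{align*}
The direction $v$ was arbitrary, and inconsistency follows from Lemma~\ref{lem:limit}.

\end{document}
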